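\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\title{Polynomial Over-parameterization Removes Bad Local Minima\\ for Pooled Convolutional Networks with Multiple Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
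We study the squared loss of an over-parameterized one-hidden-layer ReLU network with normalized kernels and Gaussian inputs. The labels come from a non-overlapping convolutional network whose orthogonal kernels are $\ell_2$-pooled in $t$ groups of size at least two. We prove that with $m$ trained kernels, \emph{every} second-order stationary point has risk $O(t/m^{1/4})$, whatever the input dimension. The bound extends to approximate stationary points and to complex-valued networks with the modulus activation. As a result, noisy stochastic gradient descent reaches risk $\epsilon$ in polynomial time at width $O((t/\epsilon)^4)$ from any initialization. Combined with a random rotation of pairs of patches, it also recovers the orthogonal kernels of an ordinary non-overlapping ReLU CNN, with no tensor initialization. The proof builds a direction of negative curvature from the Wright--Fisher diffusion. To our knowledge, no such global guarantee at polynomial width was known for the squared loss of a ReLU network whose target has an unbounded number of hidden units.
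\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) are trained by gradient methods on a non-convex loss, from a starting point that carries no information about the solution. The standard setting in which to ask why this works takes Gaussian inputs and labels produced by an unknown network, the teacher. For a non-overlapping CNN with one kernel, gradient descent is known to find the teacher \cite{BG17,DLT18}.

Several kernels are much harder to handle. Zhong, Song and Dhillon \cite{ZSD17}, building on \cite{ZSJBD17}, proved that the Hessian is positive definite near the ground truth, and used a tensor method to reach that region. Away from it, the loss can have spurious local minima even for orthonormal ReLU teachers \cite{SS18}. In experiments these minima disappear once the trained network, the student, is made wider than the teacher \cite{SS18,GLM18}. Proving that a moderate width is enough has remained an open problem \cite{SS18,SYS21,BC22}. The obstacle is that the student's kernels repel one another, and this repulsion might hold all of them in the wrong places.

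We rule this out, at polynomial width, for orthogonal teachers with $\ell_2$-pooling. Each hidden unit of such a teacher outputs the Euclidean norm of the responses of $n\ge2$ kernels. This is the energy model of complex cells \cite{HH00}, and for $n=2$ it is the complex modulus used in scattering networks \cite{BM13}. The student is a ReLU CNN with unit-norm kernels, and the objective is the squared loss.

Section~\ref{sec:landscape} bounds the risk at all approximate second-order stationary points. Section~\ref{sec:sgd} deduces global convergence of stochastic gradient descent (SGD). Section~\ref{sec:relu} returns to the data model of \cite{ZSD17}, where having several patches lets us create the pooling by data augmentation. The main results are the following.
\begin{enumerate}
\item At width $m$, every second-order stationary point has risk $O(t/m^{1/4})$. No closeness to the teacher is assumed, and the constant is absolute.
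\item Noisy SGD reaches risk $\epsilon$ from any initialization. Its width, sample size and running time are polynomial in all parameters, including the number of teacher units.
\item For ReLU CNNs with orthogonal kernels, the same algorithm recovers every kernel direction.
\end{enumerate}
These results have two limits. Unlike the tensor method of \cite{ZSD17}, they need orthogonal or nearly orthogonal kernels. They also leave open the objective of \cite{SS18} itself, which has $n=1$ and no augmentation.

\section{Related Work}

The loss of a wide enough network with quadratic activation has no spurious local minima \cite{DL18,SJL19}. For general activations, wide networks have non-increasing paths to low risk \cite{VBB19}, but such paths do not exclude bad second-order stationary points. For orthonormal ReLU teachers, Safran, Yehudai and Shamir \cite{SYS21} show that, under a norm condition, splitting a neuron turns a spurious minimum of a narrow student into a saddle point. Arjevani and Field \cite{AF22} show that added neurons destroy certain symmetric families of minima. These works do not control new minima of the wider network. Ge, Lee and Ma \cite{GLM18} obtain a benign landscape by replacing the squared loss with a designed objective. The closest result to ours is that of Zhou, Ge and Jin \cite{ZGJ21}, who prove that an over-parameterized student converges once its loss is already below a small threshold.

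Other works follow a trajectory from a random start. They treat one teacher neuron \cite{XD23}, orthogonal teachers up to a fixed inverse-polynomial risk \cite{LMZ20}, or activations whose low-order Hermite coefficients vanish \cite{RNWL25}. General mean-field theorems \cite{CB18,MMN18} give no polynomial bound on the width. At infinite width our loss is a kernel discrepancy between measures. Global results for such discrepancies are known for the Coulomb kernel, and local ones for smoother kernels \cite{BV23,CCCF26}. Positive sums of ReLUs were recently shown to be learnable in polynomial time by purpose-built algorithms \cite{DDWZ26,Z26}. Our question is whether least-squares training itself succeeds.

We borrow several tools. The Hessian of the residual's potential is the splitting matrix of \cite{FA00,WWL19}. The ReLU kernel was computed in \cite{CS09}. The action of the Wright--Fisher generator on monomials is classical \cite{EK86}. The relation between the modulus and phase averages of the ReLU appears in \cite{MZR20}. The new ingredient is Lemma~\ref{lem:wf}, which shows that this generator, with a suitable mutation term, decreases the squared loss of every symmetric student.

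\paragraph{Notations.}
We write $[m]=\{1,\dots,m\}$ and let $\Sph$ be the unit sphere of $\R^k$. For functions on $\R^k$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathcal N(0,I_k))$. The gradient and Hessian on $\Sph$ are $\grad$ and $\Hess$. We view the Hessian at $w$ as a symmetric $k\times k$ matrix that annihilates $w$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants, which may change from line to line.

\section{Problem Formulation}\label{sec:model}

The input $x\sim\mathcal N(0,I_d)$ consists of $r$ disjoint patches $P_1x,\dots,P_rx\in\R^k$, so $d=rk$. The teacher has $t$ groups of $n\ge2$ kernels, and all $nt$ kernels are orthonormal. Let $V_j$ be the span of group $j$, let $V_0$ be the orthogonal complement of $V_1\oplus\dots\oplus V_t$, and let $\Pi_j$ project onto $V_j$. We assume $\dim V_0\ne1$, which can be arranged by appending an independent Gaussian coordinate to each patch. The label is
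\begin{equation}\label{eq:model}
y=\sum_{a=1}^r g(P_ax),\qquad
g(u)=\sum_{j=1}^t\nu_j\frac{\|\Pi_ju\|}{\E_{z\sim\mathcal N(0,I_n)}\|z\|},\qquad \nu_j\ge0,\quad\sum_j\nu_j=1.
\end{equation}
The last condition just rescales the labels so that $\E y=r$.

Let $\phi_w(u)=\sqrt{2\pi}\max\{w^\top u,0\}$, which has mean one for $w\in\Sph$. The student with kernels $W=(w_1,\dots,w_m)\in\Sph^m$ applies $f_W=\frac1m\sum_l\phi_{w_l}$ to each patch. Its \emph{expected risk} is
\[
F(W)=\frac1{2r}\,\E\Big[\Big(\sum_{a=1}^r f_W(P_ax)-y\Big)^2\Big]=\frac12\|f_W-g\|^2 .
\]
The second equality holds because the patches are independent and $f_W-g$ has mean zero.

The derivatives of $F$ are governed by the \emph{potential} $U(w)=\langle f_W-g,\phi_w\rangle$, in which $W$ is held fixed. Appendix~\ref{app:prelim} shows that
\begin{equation}\label{eq:derivs}
m\grad_{w_l}F=\grad U(w_l),\qquad
m\Hess_{w_l}F=\Hess U(w_l)+\frac\pi m(I-w_lw_l^\top).
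\end{equation}

\begin{definition}
$W$ is \emph{$\epsilon$-stationary} if $m\|\grad_{w_l}F\|\le\epsilon$ and $m\Hess_{w_l}F\succeq-\epsilon I$ for all $l\in[m]$.
\end{definition}

Only the diagonal blocks of the Hessian enter this definition. Every second-order stationary point, and so every local minimum, is $0$-stationary.

\section{The Risk at Second-order Stationary Points}\label{sec:landscape}

Our main theorem holds on the whole parameter space and at every width. The results of Sections~\ref{sec:landscape}--\ref{sec:relu} are proved in Appendix~\ref{app:main}.

\begin{theorem}[No bad stationary points]\label{thm:main}
For every teacher \eqref{eq:model}, every $m\ge1$ and every $\epsilon\ge0$, each $\epsilon$-stationary point satisfies
\[
F(W)\le C\,t\,(\epsilon+1/m)^{1/4}.
\]
\end{theorem}

The condition on the Hessian cannot be dropped. Take $n=2$ and $\nu_2>0$, and space the student's kernels equally around the unit circle of $V_1$. The gradient vanishes by symmetry. The student ignores $V_2$, so its risk stays bounded away from zero as $m\to\infty$.

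The theorem has a version in which teacher and student share an architecture. Identify $\R^k$ with $\mathbb C^{k/2}$, and for a unit vector $z$ put $\psi_z(u)=\sqrt{2/\pi}\,|z^*u|$.

\begin{corollary}[Complex-valued networks]\label{cor:complex}
Let $g=\sum_{j=1}^t\nu_j\psi_{z_j}$ with $z_1,\dots,z_t$ orthonormal in $\mathbb C^{k/2}$, and let the student be $\frac1m\sum_l\psi_{w_l}$. Then the bound of Theorem~\ref{thm:main} holds.
\end{corollary}

The bound is also stable under changes of the teacher. In particular, the groups need only be nearly orthogonal.

\begin{corollary}[Perturbed teachers]\label{cor:robust}
Replace $g$ by any mixture $g'$ of the functions $\phi_v$, $v\in\Sph$, with $\|g'-g\|\le\delta\le1$. Then every $\epsilon$-stationary point has risk at most $Ct(\epsilon+1/m+\sqrt\delta)^{1/4}$.
\end{corollary}

Finally, a small risk means that the parameters have been recovered.

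\begin{proposition}\label{prop:recover}
Let $\Delta=6n\sqrt{tF(W)}$, and assign each $w_l$ to a nearest subspace among $V_1,\dots,V_t$. The mean squared distance of the kernels to their subspaces is at most $\Delta$. The fraction assigned to $V_j$ is within $2\Delta$ of $\nu_j$.
\end{proposition}

\section{Global Convergence of Stochastic Gradient Descent}\label{sec:sgd}

To run SGD on unconstrained weights we use a smooth form of weight normalization. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\frac14]$ and $1$ on $[\frac12,\infty)$. With $\bar w=w/\|w\|$, let
\[
\tilde f_W=\frac1m\sum_l\chi(\|w_l\|)\phi_{\bar w_l},\qquad \Omega(\varrho)=\big(\sqrt{1+3\varrho^2}-2\big)^2 .
\]
The loss on one example is
\[
\ell(W;x,y)=\frac1{2r}\Big(\sum_a\tilde f_W(P_ax)-y\Big)^2+\frac\lambda m\sum_l\Omega(\|w_l\|),
\]
where $\lambda$ is a large constant times $r$. The cutoff and the penalty depend only on the norms, and serve to keep them near one.

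\paragraph{Algorithm 1 (Noisy SGD).} Multiply every example $(x,y)$ by $\sqrt d/\|x\|$ before using it.
\begin{enumerate}
\item Start from any $W^{(0)}\in\Sph^m$.
\item For $q=0,\dots,T-1$, draw a fresh example and $\xi\sim\mathcal N(0,\sigma^2I)$, and set
$W^{(q+1)}=W^{(q)}-\eta\,(\nabla\ell(W^{(q)};x,y)+\xi)$.
\item Normalize the kernels of each iterate. Return the iterate with the least squared loss on $T$ further examples.
\end{enumerate}

\begin{theorem}[Global convergence]\label{thm:sgd}
Let $\epsilon,\delta\in(0,1)$ and $m\ge(Ct/\epsilon)^4$. There are $\eta$, $\sigma$ and $T=\poly(d,m,\log(2/\delta))$ such that, for every teacher \eqref{eq:model} and every initialization, Algorithm~1 returns $W$ with $F(W)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\section{Recovering ReLU Kernels without Tensor Initialization}\label{sec:relu}

Now let the labels follow the ReLU model of \cite{ZSD17},
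\begin{equation}\label{eq:zsd}
y=\sum_{a=1}^r\sum_{j=1}^t\max\{w_j^{*\top}P_ax,0\},
\end{equation}
with nonzero, mutually orthogonal kernels. Put $u_j=w_j^*/\|w_j^*\|$ and $\nu_j=\|w_j^*\|/\sum_i\|w_i^*\|$. As before, we treat the scalar $\E y$ as known and rescale it to $r$. We may assume that $r$ is even, since concatenating two inputs and adding their labels doubles $r$.

We augment the data as follows. Split the patches into pairs, and replace each pair $(p,p')$ by
\[
(p\cos\alpha+p'\sin\alpha,\ -p\sin\alpha+p'\cos\alpha)\in\R^{2k},
\]
using an independent uniform angle $\alpha$ for each pair. The label is unchanged. The student is a ReLU CNN with kernel size $2k$.

\begin{theorem}[Kernel recovery]\label{thm:relu}
Let $\epsilon,\delta\in(0,1)$. Run Algorithm~1 on augmented examples from \eqref{eq:zsd}, from any initialization, with suitable $m=\poly(t/\epsilon)$ and $T=\poly(d,1/\epsilon,\log(2/\delta))$. With probability at least $1-\delta$, for every $j\in[t]$, at least a $\nu_j-\epsilon$ fraction of the returned kernels lie within distance $\epsilon$ of the plane $\{(au_j,bu_j):a,b\in\R\}$.
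\end{theorem}

After normalization, the longer half of such a kernel is $O(\epsilon)$-close to $\pm u_j$. The sign is determined by the condition $u_j^\top\E[yP_1x]>0$.

\section{Conclusion}

For orthogonal teachers with $\ell_2$-pooling, polynomial width makes all second-order stationary points of the squared loss nearly optimal. Noisy SGD then needs no special initialization. We have not tried to optimize the exponent $1/4$. The main remaining case is $n=1$, where the teacher's symmetries form a discrete group and the first step of our proof has no analogue.

\section{Proof Sketch}

By \eqref{eq:derivs}, each kernel of a wide stationary student is nearly a second-order stationary point of $U$. Hence no diffusion applied independently to the kernels can decrease the risk at a noticeable rate. We exhibit two diffusions, at least one of which does so unless the risk is small. They depend on the teacher and appear only in the analysis.

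\subsection{Rotations within a group}

The first diffusion turns each component $\Pi_jw$ at random inside $V_j$. This preserves both the input distribution and the teacher, and it damps every part of the residual that is not invariant under such rotations. So the residual of a stationary student is nearly invariant (Appendix~\ref{app:rot}). This step needs $n\ge2$.

\subsection{The Wright--Fisher diffusion between groups}

The invariant part of the residual depends on a kernel only through the probability vector $p=(\|\Pi_iw\|^2)_i$. The teacher sits at vertices of the simplex. The risk becomes a weighted sum of squared differences between the moments of $p$ under the student and under the teacher.

The Wright--Fisher diffusion fixes the vertices and drives all other points towards them. It also acts linearly on moments. The weights coming from the ReLU satisfy a ratio bound, \eqref{eq:ratio} below, under which this linear action is dissipative in every degree above one. The diffusion conserves first moments, so we add a mutation term that moves mass from overfull groups to the most deficient one. Together they decrease the risk at a constant relative rate (Appendix~\ref{app:wf}).

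\subsection{Approximate stationarity}

On the sphere, the Wright--Fisher diffusion has a drift that is singular where $\Pi_iw=0$. We avoid the singularity by writing its generator as a sum of differences of two Hessian entries. When $\Pi_iw$ is small, the two entries nearly agree by symmetry. Otherwise, stationarity bounds their difference from below. Balancing the two cases gives the exponent $1/4$ (Appendix~\ref{app:main}).

\begin{thebibliography}{CCCF26}\small
\bibitem[AF22]{AF22} Y.~Arjevani and M.~Field. Annihilation of spurious minima in two-layer ReLU networks. \emph{NeurIPS}, 2022.
\bibitem[BC22]{BC22} F.~Bach and L.~Chizat. Gradient descent on infinitely wide neural networks: global convergence and generalization. \emph{Proc.\ ICM}, 2022.
\bibitem[BG17]{BG17} A.~Brutzkus and A.~Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. \emph{ICML}, 2017.
\bibitem[BM13]{BM13} J.~Bruna and S.~Mallat. Invariant scattering convolution networks. \emph{IEEE TPAMI}, 2013.
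\bibitem[BV23]{BV23} S.~Boufad\`ene and F.-X.~Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. Preprint, 2023.
\bibitem[CB18]{CB18} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem[CCCF26]{CCCF26} L.~Chizat, M.~Colombo, R.~Colombo and X.~Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
\bibitem[CS09]{CS09} Y.~Cho and L.~Saul. Kernel methods for deep learning. \emph{NIPS}, 2009.
\bibitem[DDWZ26]{DDWZ26} I.~Diakonikolas, J.~Diakonikolas, P.~Wang and N.~Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
\bibitem[DL18]{DL18} S.~Du and J.~Lee. On the power of over-parametrization in neural networks with quadratic activation. \emph{ICML}, 2018.
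\bibitem[DLT18]{DLT18} S.~Du, J.~Lee and Y.~Tian. When is a convolutional filter easy to learn? \emph{ICLR}, 2018.
\bibitem[EK86]{EK86} S.~Ethier and T.~Kurtz. \emph{Markov Processes: Characterization and Convergence}, Chapter 10. Wiley, 1986.
\bibitem[FA00]{FA00} K.~Fukumizu and S.~Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. \emph{Neural Networks}, 2000.
\bibitem[GLM18]{GLM18} R.~Ge, J.~Lee and T.~Ma. Learning one-hidden-layer neural networks with landscape design. \emph{ICLR}, 2018.
\bibitem[HH00]{HH00} A.~Hyv\"arinen and P.~Hoyer. Emergence of phase- and shift-invariant features by decomposition of natural images into independent feature subspaces. \emph{Neural Computation}, 2000.
\bibitem[JNG+21]{JNGKJ21} C.~Jin, P.~Netrapalli, R.~Ge, S.~Kakade and M.~Jordan. On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points. \emph{J.~ACM}, 2021.
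\bibitem[LMZ20]{LMZ20} Y.~Li, T.~Ma and H.~Zhang. Learning over-parametrized two-layer neural networks beyond NTK. \emph{COLT}, 2020.
\bibitem[MMN18]{MMN18} S.~Mei, A.~Montanari and P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS}, 2018.
\bibitem[MZR20]{MZR20} S.~Mallat, S.~Zhang and G.~Rochette. Phase harmonic correlations and convolutional neural networks. \emph{Information and Inference}, 2020.
\bibitem[RNWL25]{RNWL25} Y.~Ren, E.~Nichani, D.~Wu and J.~Lee. Emergence and scaling laws in SGD learning of shallow neural networks. Preprint, 2025.
\bibitem[SJL19]{SJL19} M.~Soltanolkotabi, A.~Javanmard and J.~Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. \emph{IEEE Trans.\ Inf.\ Theory}, 2019.
\bibitem[SS18]{SS18} I.~Safran and O.~Shamir. Spurious local minima are common in two-layer ReLU neural networks. \emph{ICML}, 2018.
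\bibitem[SYS21]{SYS21} I.~Safran, G.~Yehudai and O.~Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. \emph{COLT}, 2021.
\bibitem[VBB19]{VBB19} L.~Venturi, A.~Bandeira and J.~Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{JMLR}, 2019.
\bibitem[WWL19]{WWL19} L.~Wu, D.~Wang and Q.~Liu. Splitting steepest descent for growing neural architectures. \emph{NeurIPS}, 2019.
\bibitem[XD23]{XD23} W.~Xu and S.~Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. \emph{COLT}, 2023.
\bibitem[ZGJ21]{ZGJ21} M.~Zhou, R.~Ge and C.~Jin. A local convergence theory for mildly over-parameterized two-layer neural network. \emph{COLT}, 2021.
\bibitem[Zhe26]{Z26} Z.~Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
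\bibitem[ZSD17]{ZSD17} K.~Zhong, Z.~Song and I.~Dhillon. Learning non-overlapping convolutional neural networks with multiple kernels. arXiv:1711.03440, 2017.
\bibitem[ZSJ+17]{ZSJBD17} K.~Zhong, Z.~Song, P.~Jain, P.~Bartlett and I.~Dhillon. Recovery guarantees for one-hidden-layer neural networks. \emph{ICML}, 2017.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Notation}

We work with an arbitrary probability measure $\mu$ on $\Sph$, and set
\[
f_\mu=\int\phi_w\,d\mu(w),\qquad h=f_\mu-g,\qquad U(w)=\langle h,\phi_w\rangle .
\]
Let $\nu$ be the measure that spreads mass $\nu_j$ uniformly over the unit sphere of $V_j$, and put $\nu_0=0$. The average of $\phi_w(u)$ over that sphere is proportional to $\|\Pi_ju\|$ and has mean one, so $g=f_\nu$.

Blocks are indexed by $i\in\{0,\dots,t\}$, with $0$ omitted if $V_0=\{0\}$. Each has dimension $n_i\ge2$. For $w\in\Sph$ let $p_i=\|\Pi_iw\|^2$ and write $\Pi_iw=\sqrt{p_i}\,v_i$ with $v_i$ a unit vector of $V_i$, chosen arbitrarily if $p_i=0$. Let $\bar h$ and $\bar U$ be the averages of $h$ and $U$ over the group $\mathcal G=\prod_iSO(V_i)$. Then $\bar U(w)=\langle\bar h,\phi_w\rangle$ and $\|h\|^2=\|\bar h\|^2+\|h-\bar h\|^2$.

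\section{Preliminaries}\label{app:prelim}

\subsection{Regularity of potentials}

For $w,v\in\Sph$ with $w^\top v=\rho=\cos\theta$, we have $\langle\phi_w,\phi_v\rangle=K(\rho)$, where \cite{CS09}
\begin{equation}\label{eq:kernel}
K(\rho)=\sin\theta+(\pi-\theta)\cos\theta=1+\frac\pi2\rho+\sum_{s\ge1}\kappa_s\rho^{2s},\qquad
\kappa_s=\frac{((2s-3)!!)^2}{(2s)!}=O(s^{-5/2}).
\end{equation}
Here $(-1)!!=1$. The series follows from $K'(\rho)=\pi/2+\arcsin\rho$.

\begin{fact}\label{fac:reg}
The function $K(w^\top v)$ is twice differentiable in $(w,v)\in\Sph^2$. Its first two derivatives are bounded and Lipschitz, with absolute constants. Let $\mu_1,\mu_2$ be probability measures, and put $A(w)=\langle f_{\mu_1}-f_{\mu_2},\phi_w\rangle$ and $\delta=\|f_{\mu_1}-f_{\mu_2}\|$. Then $\Hess A$ is $C$-Lipschitz, $\|\grad A\|\le C\delta$, and $\|\Hess A\|\le C\sqrt\delta$.
\end{fact}

\begin{proof}
$K$ is analytic on $(-1,1)$. Near $v=w$ it equals $\pi\rho$ plus $\|w-v\|^3$ times an analytic function of $\|w-v\|^2$. Near $v=-w$ it equals $\|w+v\|^3$ times an analytic function of $\|w+v\|^2$. The function $\|\cdot\|^3$ has a Lipschitz Hessian with an absolute constant, which gives the first statement. Explicitly, with $Q=I-ww^\top$ and $z=Qv$,
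\begin{equation}\label{eq:kderiv}
\grad_wK=(\pi-\theta)z,\qquad \Hess_wK=\frac{zz^\top}{\|z\|}-\rho(\pi-\theta)Q,
\end{equation}
where the fraction is $0$ at $z=0$. Integrating against $\mu_1-\mu_2$ shows that $\Hess A$ is bounded and Lipschitz.

The gradient bound follows from $\|\phi_w-\phi_{w'}\|\le\sqrt{2\pi}\|w-w'\|$. Let $b(\tau)$ be the restriction of $A$ to a unit-speed great circle. Then $|b'|\le C\delta$ and $b''$ is $C$-Lipschitz. Hence $|b''(0)|\le 2C\delta/\tau+C\tau$ for every $\tau>0$, and we take $\tau=\sqrt\delta$.
\end{proof}

To verify \eqref{eq:derivs}, replace $w_l$ by a variable $w$ and keep the other kernels fixed. Since $\|\phi_w\|$ is constant, the risk equals $\frac1m\big(U(w)-\frac1mK(w^\top w_l)\big)$ plus a constant. Now apply \eqref{eq:kderiv} at $w=v=w_l$.

\subsection{Moment expansion of the invariant risk}

For a multi-index $\beta$ over the blocks with $s=|\beta|\ge1$, define
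\[
M_\beta=\int p^\beta d\mu,\qquad D_\beta=\int p^\beta d(\mu-\nu),\qquad
c_\beta=\frac{((2s-3)!!)^2}{4^s\prod_i\beta_i!\,(n_i/2)_{\beta_i}},
\]
where $(a)_b=a(a+1)\cdots(a+b-1)$. Let $e_i$ be the $i$-th unit multi-index. Since $n_i\ge2$,
\begin{equation}\label{eq:ratio}
\frac{c_{\beta+e_i}}{c_\beta}=\frac{(s-\frac12)^2}{(\beta_i+1)(\beta_i+n_i/2)}\le\Big(\frac{s-\frac12}{\beta_i+1}\Big)^2 .
\end{equation}

\begin{fact}\label{fac:expand}
Let $\Psi_N(p)=\sum_{1\le|\beta|\le N}c_\beta D_\beta p^\beta$ and $E_N=\sum_{1\le|\beta|\le N}c_\beta D_\beta^2$. As $N\to\infty$, $\Psi_N(p(w))\to\bar U(w)$ in $C^2(\Sph)$ and $E_N\to\|\bar h\|^2$.
\end{fact}

\begin{proof}
For $R$ uniform in $\mathcal G$ we have $\bar U(w)=\int\E_RK(w^\top Rw')\,d(\mu-\nu)(w')$. Here $w^\top Rw'=\sum_i\sqrt{p_ip_i'}\,\xi_i$, where the $\xi_i$ are independent and $\xi_i$ is one coordinate of a uniform unit vector in $\R^{n_i}$. Their odd moments vanish, and $\E\xi_i^{2b}=(2b)!/(4^bb!\,(n_i/2)_b)$. The multinomial theorem gives
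\[
\kappa_s\,\E_R(w^\top Rw')^{2s}=\sum_{|\beta|=s}c_\beta\,p^\beta p'^\beta .
\]
The constant and linear terms of \eqref{eq:kernel} contribute nothing.

The Hessian of $w\mapsto(w^\top v)^{2s}$ has norm at most $4s^2\rho^{2s-2}(1-\rho^2)+2s\le6s$, and its gradient has norm at most $2s$. Since $\sum_ss\kappa_s<\infty$, the series converges in $C^2$. Finally, $\|\bar h\|^2=\langle\bar h,h\rangle=\int\bar U\,d(\mu-\nu)=\lim_NE_N$.
\end{proof}

\section{Rotations within a Group}\label{app:rot}

Here we show that the second-order condition makes the residual almost invariant.

\begin{lemma}\label{lem:rot}
If $\Hess U\succeq-\epsilon I$ on the support of $\mu$, then $\|h-\bar h\|^2\le\epsilon$.
\end{lemma}

\begin{proof}
Fix a block $i$. For a function on $\R^k$ or on $\Sph$, let $A_\tau$ average it over all ways of turning the $V_i$-component of its argument by the angle $\tau$. Thus
\[
A_\tau U(w)=\E_{v'}\,U\big(w+(\cos\tau-1)\Pi_iw+\sin\tau\,\sqrt{p_i}\,v'\big),
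\]
where $v'$ is uniform among the unit vectors of $V_i$ orthogonal to $v_i$. By Taylor expansion, uniformly in $w$,
\[
\lim_{\tau\to0}\frac2{\tau^2}(A_\tau U-U)(w)=p_i\,\E_{v'}\big[v'^\top\Hess U(w)\,v'\big]-\grad U(w)^\top\Pi_iw=:R_i(w).
\]
Since $\grad U(w)\perp w$ and $\sum_ip_i=1$, we have $\sum_iR_i\ge-\epsilon$ on the support of $\mu$.

The value $\phi_w(u)$ depends on the directions of $\Pi_iw$ and $\Pi_iu$ only through their inner product. Applying $A_\tau$ in $w$ or in $u$ therefore gives the same result. Since also $A_\tau g=g$,
\[
\int(A_\tau U-U)\,d\mu=\langle h,(A_\tau-I)f_\mu\rangle=\langle h,(A_\tau-I)h\rangle .
\]
Decompose $h=\sum_{b\ge0}h_b$ into spherical harmonics of degree $b$ in the direction of $\Pi_iu$. By the Funk--Hecke formula, $A_\tau h_b=\lambda_b(\tau)h_b$, where $\lambda_b(\tau)\le1$ and
\[
\lim_{\tau\to0}\frac{2(1-\lambda_b(\tau))}{\tau^2}=\frac{b(b+n_i-2)}{n_i-1}\ge1\qquad(b\ge1).
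\]
Fatou's lemma gives $\int R_i\,d\mu\le-\|h-\mathsf E_ih\|^2$, where $\mathsf E_i$ averages over $SO(V_i)$. The $\mathsf E_i$ are commuting orthogonal projections whose product sends $h$ to $\bar h$. Hence
$\|h-\bar h\|^2\le\sum_i\|h-\mathsf E_ih\|^2\le-\int\sum_iR_i\,d\mu\le\epsilon$.
\end{proof}

\section{The Wright--Fisher Inequality}\label{app:wf}

This section proves Lemma~\ref{lem:wf}. It holds for every $\mu$, with no stationarity assumption.

Call $\beta$ \emph{pure} if $\beta=se_i$ and \emph{mixed} otherwise. For pure indices we write $M_{i,s},D_{i,s},c_{i,s}$. Under $\nu$, the vector $p$ is always a vertex of the simplex. This has three consequences:
\begin{itemize}
\item $D_\beta=M_\beta\ge0$ for mixed $\beta$;
\item $D_{i,s}=M_{i,s}-\nu_i$ is non-increasing in $s$;
\item $\sum_iD_{i,1}=0$, and $D_{0,1}\ge0$.
\end{itemize}
Fix $j\in[t]$ minimizing $D_{j,1}$, so that $D_{j,1}\le0$. Let $J=\{i:D_{i,1}>0\}$. Put $\theta_i=D_{i,1}/(8M_{i,1})$ for $i\in J$ and $\theta_i=0$ otherwise, and let $\vartheta(p)=\sum_i\theta_ip_i$. Both $\theta_i$ and $\vartheta$ lie in $[0,\frac18]$. The Wright--Fisher and mutation operators are
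\[
\cL=\sum_{i,l}(p_i\mathbf 1_{i=l}-p_ip_l)\,\partial_i\partial_l,\qquad
\cM=\sum_i\theta_ip_i(\partial_j-\partial_i).
\]

\begin{lemma}\label{lem:wf}
For every $N\ge2$, $\displaystyle\int(\cL+\cM)\Psi_N\,d\mu\le-\frac{E_N}{64}$.
\end{lemma}

\begin{proof}
All multi-indices in this section have size at most $N$, except in Claim~\ref{cla:weights}. Let $z_\beta=\sqrt{c_\beta}D_\beta$ and $a_{i,s}=s(s-1)c_{i,s}$, and define
\begin{align*}
B&=\sum_{\beta\text{ mixed}}\big(|\beta|-\tfrac32\big)z_\beta^2,&
X_i&=c_{i,1}D_{i,1}^2,\\
Y_i&=\sum_{s=2}^Nsc_{i,s}D_{i,s}^2,&
Z_i&=\sum_{s=2}^Na_{i,s}(D_{i,s-1}-D_{i,s})^2 .
\end{align*}
Adding Claims~\ref{cla:L} and~\ref{cla:M} gives
\[
\int(\cL+\cM)\Psi_N\,d\mu\le-\frac5{16}B-\sum_i\Big(\frac{X_i}{64}+\frac{Y_i}{16}\Big).
\]
The lemma follows because $E_N\le2B+\sum_i(X_i+Y_i)$.
\end{proof}

\begin{claim}\label{cla:weights}
We have $c_{i,2}\le c_{i,1}/16$ and $a_{i,s}-a_{i,s+1}\ge sc_{i,s}/4$ for $s\ge2$. Moreover $\sum_{s\ge2}sc_{i,s}\le c_{i,1}/2$.
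\end{claim}

\begin{proof}
The first bound is \eqref{eq:ratio} with $s=1$. For $s\ge2$, \eqref{eq:ratio} gives
\[
a_{i,s}-a_{i,s+1}\ge sc_{i,s}\Big(s-1-\frac{(s-\frac12)^2}{s+1}\Big)=sc_{i,s}\,\frac{s-\frac54}{s+1}\ge\frac{sc_{i,s}}4 .
\]
Summing over $s$ yields $\sum_{s\ge2}sc_{i,s}\le4a_{i,2}=8c_{i,2}\le c_{i,1}/2$.
\end{proof}

\begin{claim}\label{cla:L}
$\int\cL\Psi_N\,d\mu\le-B+\sum_i\big(\frac1{16}X_i-\frac18Y_i-\frac12Z_i\big)$.
\end{claim}

\begin{proof}
For $|\beta|=s$ we have $\cL p^\beta=\sum_i\beta_i(\beta_i-1)p^{\beta-e_i}-s(s-1)p^\beta$.

\emph{Mixed indices.} If $\beta$ is mixed and $\beta_i\ge2$, then $\gamma=\beta-e_i$ is mixed too. By \eqref{eq:ratio},
\[
c_\beta D_\beta\,\beta_i(\beta_i-1)M_\gamma\le\gamma_i\big(|\gamma|-\tfrac12\big)z_\beta z_\gamma\le\tfrac12\gamma_i\big(|\gamma|-\tfrac12\big)(z_\beta^2+z_\gamma^2).
\]
Consider a mixed index of size $s$. In the role of $\gamma$, its square receives a total coefficient of at most $\frac12s(s-\frac12)$. In the role of $\beta$ it receives at most $\frac12(s-2)(s-\frac32)$, because it has at least two nonzero entries. Adding the diagonal coefficient $-s(s-1)$ gives $-(s-\frac32)$. So the mixed indices contribute at most $-B$.

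\emph{Pure indices.} Dropping the subscript $i$, block $i$ contributes
\[
\sum_{s=2}^Na_sD_s(D_{s-1}-D_s)=\frac12\sum_{s=2}^Na_s(D_{s-1}^2-D_s^2)-\frac{Z_i}2
\le\frac{a_2}2D_1^2-\frac12\sum_{s=2}^N(a_s-a_{s+1})D_s^2-\frac{Z_i}2 .
\]
Since $a_2/2=c_2$, Claim~\ref{cla:weights} finishes the proof.
\end{proof}

\begin{claim}\label{cla:M}
$\int\cM\Psi_N\,d\mu\le\frac{11}{16}B+\sum_i\big(-\frac5{64}X_i+\frac1{16}Y_i+\frac1{16}Z_i\big)$.
\end{claim}

\begin{proof}
The index $\beta$ contributes
\begin{equation}\label{eq:mut}
c_\beta D_\beta\Big(\beta_j\int\vartheta\,p^{\beta-e_j}d\mu-M_\beta\sum_i\theta_i\beta_i\Big).
\end{equation}
Pure indices of blocks outside $J\cup\{j\}$ contribute zero. For mixed $\beta$ the second part of \eqref{eq:mut} is non-positive, and we discard it. Four cases remain.

(I) \emph{Pure indices of block $j$.} Here $\theta_j=0$ and every $D_{j,s}\le0$, so we may keep only the term $s=1$. We have $\int\vartheta\,d\mu=\frac18\sum_{i\in J}D_{i,1}=\frac18\sum_{i\notin J}|D_{i,1}|$. A block with $D_{i,1}<0$ is a teacher group, so it has $c_{i,1}=c_{j,1}$ and $|D_{i,1}|\le|D_{j,1}|$. The contribution is therefore at most $-\frac18\sum_{i\notin J}X_i$.

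(II) \emph{Pure indices of a block $i\in J$.} Using $\theta_iM_{i,s}\le\theta_iM_{i,1}=D_{i,1}/8$ and Claim~\ref{cla:weights}, they contribute at most
\[
-\frac{X_i}8+\frac18\sum_{s=2}^Nsc_{i,s}D_{i,1}|D_{i,s}|\le-\frac{X_i}8+\frac{X_i}{32}+\frac{Y_i}{16}.
\]

(III) \emph{Mixed $\beta=\gamma+e_j$ with $\gamma$ mixed.} By $\vartheta\le\frac18$ and \eqref{eq:ratio}, the contribution is at most
\[
\tfrac18\big(|\gamma|-\tfrac12\big)z_\beta z_\gamma\le\tfrac1{16}\big(|\beta|-\tfrac32\big)z_\beta^2+\tfrac3{16}\big(|\gamma|-\tfrac32\big)z_\gamma^2 ,
\]
where we used $|\gamma|\ge2$.

(IV) \emph{Mixed $\beta=se_i+e_j$ with $i\ne j$ and $1\le s<N$.} We have
\[
\int\vartheta\,p_i^s\,d\mu\le\tfrac18\big(|D_{i,1}|+b_{i,s}\big),\qquad
b_{i,s}=\begin{cases}D_{i,s}-D_{i,s+1},&i\ne0,\\0,&i=0.\end{cases}
\]
For $i\neq0$ this follows from $\vartheta\le\theta_ip_i+\frac18(1-p_i)$. For $i=0$ it follows from $M_{0,s}\le M_{0,1}=D_{0,1}$. Since $|\beta|-\frac32=s-\frac12$, the contribution is at most
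\[
\frac{\sqrt{c_\beta}\,z_\beta}8\big(|D_{i,1}|+b_{i,s}\big)\le\frac12\big(|\beta|-\tfrac32\big)z_\beta^2+\frac{c_\beta\,(D_{i,1}^2+b_{i,s}^2)}{64(s-\frac12)} .
\]
By \eqref{eq:ratio}, $c_\beta\le(s-\frac12)^2c_{i,s}$. By Claim~\ref{cla:weights}, $\sum_{s\ge1}(s-\frac12)c_{i,s}\le c_{i,1}$. So the terms containing $D_{i,1}^2$ sum to at most $X_i/64$. For $i\ne0$ we have $n_i=n_j=n$, and the equality in \eqref{eq:ratio} gives
\[
c_\beta=\frac{(s+1)(s+n/2)}{n/2}\,c_{i,s+1}\le(s+1)^2c_{i,s+1}\le4\big(s-\tfrac12\big)a_{i,s+1}.
\]
So the terms containing $b_{i,s}^2$ sum to at most $Z_i/16$.

Each mixed index occurs at most once as $\beta$ in (III) or (IV), and at most once as $\gamma$ in (III). The mixed squares thus total at most $(\frac12+\frac3{16})B$. The coefficient of each $X_i$ is at most $-\frac18+\frac1{32}+\frac1{64}=-\frac5{64}$.
\end{proof}

\section{Main Results}\label{app:main}\subsection{Bounding the risk of a stationary measure}

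We first prove a version of Theorem~\ref{thm:main} that also covers infinite width.

\begin{theorem}\label{thm:measure}
Suppose $\|\grad U\|\le\epsilon$ and $\Hess U\succeq-\epsilon I$ on the support of $\mu$. Then $\|f_\mu-g\|^2\le Ct\epsilon^{1/4}$.
\end{theorem}

\begin{proof}
Since $\|h\|^2\le4\pi$, and the case $\epsilon=0$ follows by a limit, we may assume $0<\epsilon\le1$. Lemma~\ref{lem:rot} gives $\|h-\bar h\|\le\sqrt\epsilon$. Apply Fact~\ref{fac:reg} to $\mu$ and its $\mathcal G$-average. With $H=\Hess\bar U$, we obtain
\begin{equation}\label{eq:symstat}
\|\grad\bar U\|\le C\epsilon^{1/2},\qquad H\succeq-C\epsilon^{1/4}I\qquad\text{on the support of }\mu .
\end{equation}

Next we express $\cL$ and $\cM$ through derivatives on the sphere. Let $\Psi$ be a polynomial in $p$, and put $G_i=\partial_i\Psi-\sum_lp_l\partial_l\Psi$, so that $\sum_ip_iG_i=0$. With $Q=I-ww^\top$, the function $w\mapsto\Psi(p(w))$ has
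\[
\grad\Psi=2\sum_iG_i\sqrt{p_i}\,v_i,\qquad
\Hess\Psi=Q\Big(2\sum_iG_i\Pi_i+4\sum_{i,l}\sqrt{p_ip_l}\,\partial_i\partial_l\Psi\;v_iv_l^\top\Big)Q .
\]
Choose a unit vector $v_i'\in V_i$ orthogonal to $v_i$. Then $v_i'^\top(\Hess\Psi)v_i'=2G_i$. Also $\sum_iQv_iv_i^\top Q=\sum_iv_iv_i^\top-ww^\top$, which gives $\sum_iv_i^\top(\Hess\Psi)v_i=2\sum_iG_i+4\cL\Psi$. Finally, $\cM\Psi=\vartheta G_j-\sum_i\theta_ip_iG_i$.

Take $\Psi=\Psi_N$ and let $N\to\infty$. By Fact~\ref{fac:expand}, uniformly on $\Sph$,
\begin{align}
4\cL\Psi_N&\to\sum_iT_i,\qquad\text{where }T_i=v_i^\top Hv_i-v_i'^\top Hv_i',\label{eq:L}\\
2\cM\Psi_N&\to\vartheta\,v_j'^\top Hv_j'-(\grad\bar U)^\top\sum_i\theta_i\Pi_iw .\label{eq:M}
\end{align}
The same limit gives the identity
\begin{equation}\label{eq:tan}
\sqrt{p_i}\;v_i'^\top Hv_i'=v_i^\top\grad\bar U .
\end{equation}

Let $w$ be in the support of $\mu$. By \eqref{eq:symstat}, the limit in \eqref{eq:M} is at least $-C\epsilon^{1/4}$. We show the same bound for each $T_i$.

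If $\sqrt{p_i}\ge\epsilon^{1/4}$, then \eqref{eq:tan} and \eqref{eq:symstat} give $v_i'^\top Hv_i'\le C\epsilon^{1/4}$. Since $v_i^\top Hv_i\ge-C\epsilon^{1/4}$, the bound follows.

If $\sqrt{p_i}<\epsilon^{1/4}$, let $R\in\mathcal G$ be the quarter turn taking $v_i$ to $v_i'$. Invariance of $\bar U$ gives $v_i^\top H(w)v_i=v_i'^\top H(Rw)v_i'$. The Hessian $H$ is $C$-Lipschitz by Fact~\ref{fac:reg}, and $\|Rw-w\|=\sqrt{2p_i}$. Hence $|T_i|\le C\epsilon^{1/4}$.

There are at most $t+1$ blocks. Lemma~\ref{lem:wf} together with \eqref{eq:L} and \eqref{eq:M} now gives
\[
\frac{\|\bar h\|^2}{64}\le-\lim_{N\to\infty}\int(\cL+\cM)\Psi_N\,d\mu\le Ct\epsilon^{1/4}.
\]
Adding $\|h-\bar h\|^2\le\epsilon$ proves the theorem.
\end{proof}

\subsection{Networks of finite width}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:derivs}, the empirical measure of the kernels satisfies the hypothesis of Theorem~\ref{thm:measure} with $\epsilon+\pi/m$ in place of $\epsilon$.
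\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complex}]
The teacher has the form \eqref{eq:model} with $V_j=\mathbb Cz_j$ and $n=2$, and $\dim V_0$ is even. The function $\psi_w$ is the average of $\phi_{w'}$ over the circle $\{w'=e^{\mathrm i\alpha}w\}$. So the student is $f_\mu$, where $\mu$ is the average of the uniform measures on the $m$ circles.

Both $h$ and $U$ are invariant under multiplication by $e^{\mathrm i\alpha}$, so $U(w)=\langle h,\psi_w\rangle$. As a function of the $l$-th kernel $w$, the risk is $\frac1m(U(w)-\frac1m\langle\psi_{w_l},\phi_w\rangle)$ plus a constant. The inner product has bounded gradient and Hessian by Fact~\ref{fac:reg}. Thus the hypothesis of Theorem~\ref{thm:measure} holds at $w_l$ with $\epsilon+C/m$. By invariance it holds on the whole circle.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Equation \eqref{eq:derivs} holds for $g'$ and its potential. By Fact~\ref{fac:reg}, this potential differs from $U$ by $O(\delta)$ in gradient and $O(\sqrt\delta)$ in Hessian. Apply Theorem~\ref{thm:measure} with $\epsilon+\pi/m+C\sqrt\delta$, and use $\|f_W-g'\|^2\le2\|f_W-g\|^2+2\delta^2$.
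\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:recover}]
For $i\in[t]$ we have $c_{i,1}=1/(2n)$ and $c_{i,2}=1/(8n(n+2))\ge1/(16n^2)$. Fact~\ref{fac:expand} gives $\sum_\beta c_\beta D_\beta^2\le2F(W)$. The squared distance from $w$ to its assigned subspace is $1-\max_{i\in[t]}p_i\le1-\sum_{i\in[t]}p_i^2$. By the Cauchy--Schwarz inequality, its mean is at most
\[
-\sum_{i\in[t]}D_{i,2}\le\sqrt{32n^2tF(W)}\le\Delta .
\]
The indicator that $w$ is assigned to $V_i$ differs from $p_i$ by at most this squared distance. Also $|M_{i,1}-\nu_i|\le\sqrt{4nF(W)}\le\Delta$. These two bounds give the second statement.
\end{proof}

\subsection{Convergence of stochastic gradient descent}

We use the following consequence of the theorem on perturbed SGD in \cite{JNGKJ21}.

\begin{fact}[\cite{JNGKJ21}]\label{fac:psgd}
Let $\Phi:\R^D\to[0,\infty)$ have $L$-Lipschitz gradient and Hessian, with $L\ge1$. Suppose $\Phi(W^{(0)})\le L$, and that the stochastic gradients are unbiased with error of norm at most $L$. For $\zeta,\delta\in(0,1)$ there are a step size and a Gaussian noise level for which the following holds with probability at least $1-\delta$. Within $\poly(D,L,1/\zeta,\log(2/\delta))$ steps, noisy SGD visits a point with $\|\nabla\Phi\|\le\zeta$ and $\nabla^2\Phi\succeq-\sqrt{L\zeta}\,I$.
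\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
The squared error is homogeneous of degree two in $x$, and $\|x\|$ is independent of $x/\|x\|$. Rescaling the examples therefore preserves the expected loss, which is
\[
\Phi(W)=\Phi_0(W)+\frac\lambda m\sum_l\Omega(\|w_l\|),\qquad
\Phi_0(W)=\frac12\|\tilde f_W-g\|^2+\frac{r-1}2\big(\E\tilde f_W-1\big)^2 .
\]
After rescaling, the squared error of one example is bounded by $\poly(d)$ and is $\poly(d)$-Lipschitz in $W$. At any fixed $W$ it is almost surely differentiable. So the stochastic gradient is unbiased and has bounded error. By Fact~\ref{fac:reg} and the cutoff, Fact~\ref{fac:psgd} applies with $L=\poly(d,m)$.

Take $\zeta=1/(144Lm^4)$ and let $W$ be the resulting point. Fix $l$ and write $\varrho=\|w_l\|$. We first show that $\frac12<\varrho<2$. Note that
\[
\Omega'(\varrho)=6\varrho\big(1-2/\sqrt{1+3\varrho^2}\big).
\]
The radial derivative of $\Phi_0$ in $w_l$ is at most $C_1r/m$ in absolute value, for an absolute constant $C_1\ge1$. We take $\lambda=4C_1r$.

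If $\varrho<\frac14$, then $\Phi_0$ is locally independent of $w_l$. The $l$-th diagonal block of $\nabla^2\Phi$ then has the eigenvalue $\lambda\Omega'(\varrho)/(m\varrho)\le-1/m$, understood as a limit at $\varrho=0$. If $\varrho\in[\frac14,\frac12]$ or $\varrho\ge2$, then $|\Omega'(\varrho)|\ge\frac12$, so $\|\nabla\Phi\|\ge1/m$. Both cases contradict the choice of $\zeta$.

Near $W$ we therefore have $\Phi_0(W)=F(\bar W)$, where $\bar W$ has normalized kernels. The radial and tangential parts of the gradient give $|\lambda\Omega'(\varrho)/m|\le\zeta$ and $\|\grad_{w_l}F(\bar W)\|\le2\zeta$. For a unit vector $z\perp w_l$,
\[
z^\top\nabla^2_{w_l}\Phi\,z=\varrho^{-2}z^\top\Hess_{w_l}F(\bar W)\,z+\frac{\lambda\Omega'(\varrho)}{m\varrho}.
\]
Hence $\Hess_{w_l}F(\bar W)\succeq-4(\sqrt{L\zeta}+2\zeta)I\succeq-m^{-2}I$. So $\bar W$ is $(1/m)$-stationary, and Theorem~\ref{thm:main} gives $F(\bar W)\le\epsilon/2$.

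Enlarge $T$ polynomially if necessary. By Hoeffding's inequality and a union bound, the last step of the algorithm estimates the risks of all normalized iterates to within $\epsilon/4$. Allotting failure probability $\delta/2$ to each stage proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
After rescaling, $y=\sum_a\sum_j\nu_j\phi_{u_j}(P_ax)$. The augmented input $\tilde x$ is standard Gaussian and independent of the angles. Let $(p,p')$ be a pair of patches and $(q,q')$ its rotation. Given $\tilde x$, the vector $(u_j^\top p,u_j^\top p')$ is uniform on a circle. Therefore
\[
\E\Big[\frac{\phi_{u_j}(p)+\phi_{u_j}(p')}2\,\Big|\,\tilde x\Big]=\sqrt{2/\pi}\,\sqrt{(u_j^\top q)^2+(u_j^\top q')^2}.
\]
So $\E[y/2\mid\tilde x]$ is a teacher of the form \eqref{eq:model}. It has $r/2$ patches of size $2k$, group size $n=2$, and $V_j=\{(au_j,bu_j)\}$. The dimension of $V_0$ is even.

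Train on $(\tilde x,y/2)$, which is the label normalization of Section~\ref{sec:model}. The expected loss differs from that of this teacher by a bounded constant independent of $W$. For fixed angles, the squared error is still homogeneous of degree two in $x$, and it is bounded after rescaling. The proof of Theorem~\ref{thm:sgd} therefore applies without change.

Take the target risk to be $\epsilon^6/(1296\,t)$, so that $\Delta\le\epsilon^3/3$ in Proposition~\ref{prop:recover}. By Markov's inequality, at most an $\epsilon/3$ fraction of the kernels are farther than $\epsilon$ from their assigned plane. At least a $\nu_j-2\epsilon/3$ fraction are assigned to $V_j$, and the theorem follows.
\end{proof}

\end{document}
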